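\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\outdom}{\gamma^+}
\newcommand{\magic}{\gamma^{\star}}
\newcommand{\chif}{\vec{\chi}_f}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title{Domination in Tournaments Can Exceed Twice the Fractional Dichromatic Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional dichromatic number of a tournament is the least total weight of a family of transitive subtournaments that covers each vertex with weight at least one. Colinot and Newman proved that the domination number of a tournament is at most $4.9109$ times this parameter, and conjectured that, up to rounding, the right factor is $1$. For the analogous problem in general digraphs they conjectured the factor $2$, which is equivalent to a conjecture on elections.

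We show that tournaments violate even the second bound. There is a (very small) constant $c>0$ such that, for every sufficiently large $k$, some tournament has domination number greater than $k$ and fractional dichromatic number at most $k/(2+c)$. Consequently, the conjecture of Charikar, Lassota, Ramakrishnan, Vetta and Wang that every election has a $\frac{2}{k+1}$-undominated committee of size $k$ fails for all large $k$, already for elections that come from tournaments.
\end{abstract}

\section{Introduction}

In a digraph, we say that $u$ {\em beats} $v$, and write $u\to v$, if $uv$ is an arc. The {\em domination number} $\outdom(T)$ of a tournament $T$ is the least size of a set $X$ such that every vertex outside $X$ is beaten by a member of $X$. Thus $\outdom(T)>k$ exactly when every set of at most $k$ vertices has a common in-neighbor. The {\em fractional dichromatic number} $\chif(D)$ of a digraph $D$ is the least total weight of a family of acyclic vertex sets that covers each vertex with weight at least one. Equivalently, $\chif(D)\le 1/p$ if and only if some random acyclic set contains each vertex with probability at least $p$.

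\paragraph{Domination and Fractional Coloring.}
Bourneuf, Charbit and Thomass\'e \cite{BCT} bounded $\outdom(T)$ by an exponential function of $\chif(T)$. Colinot and Newman related the problem to elections and obtained a linear bound.

\begin{theorem}[\cite{CN}]\label{thm:CN}
Every tournament $T$ satisfies $\outdom(T)\le 4.9109\,\chif(T)$.
\end{theorem}

A tournament that can be partitioned into $t$ transitive sets is dominated by their $t$ sources. Colinot and Newman proposed that essentially the same is true for fractional covers.

\begin{conjecture}[{\cite[Conjecture 4]{CN}}]\label{conj:tour}
For every tournament, $\outdom(T)\le\lfloor\chif(T)\rfloor+1$.
\end{conjecture}

Their Conjecture 5 is the slightly stronger bound $\lceil\chif(T)\rceil$.

\paragraph{Elections and the Factor Two.}
In an {\em election}, each voter ranks all the candidates. A committee is {\em $\alpha$-undominated} if no candidate outside it is ranked above all its members by more than an $\alpha$-fraction of the voters \cite{ELS}. Song, Nguyen and Lin \cite{SNL} showed that there is always a $\frac{4.9109}{k}$-undominated committee of size at most $k$. A construction of Zbarsky, reported in \cite{CLRVW}, shows that this fraction cannot be replaced by anything less than $\frac2{k+1}$. Charikar, Lassota, Ramakrishnan, Vetta and Wang conjectured that the construction is optimal.

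\begin{conjecture}[\cite{CLRVW}]\label{conj:elec}
For every $k$, every election has a $\frac{2}{k+1}$-undominated committee of size at most $k$.
\end{conjecture}

The {\em magic domination number} $\magic(D)$ of a digraph is the least size of a vertex set with no common in-neighbor. For a tournament, it is the domination number. It is proved in \cite{CN} that Conjecture \ref{conj:elec} is equivalent to the following statement.

\begin{conjecture}[{\cite[Conjecture 3]{CN}}]\label{conj:magic}
For every digraph, $\magic(D)\le\lfloor2\chif(D)\rfloor$.
\end{conjecture}

Colinot and Newman point out that a tournament with $\outdom(T)>2\chif(T)$ would disprove this, but they consider such a tournament unlikely to exist. Tournaments do give very special elections. Each voter begins their ranking with a transitive subtournament, so two voters can never disagree on a pair of candidates that lies in both of their prefixes. The known examples for the factor $2$ rely on such disagreements.

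\paragraph{Our Results.}
We show that such tournaments exist.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for every sufficiently large integer $k$, there is a tournament $T$ with
$$\outdom(T)>k\qquad\text{and}\qquad\chif(T)\le\frac{k}{2+c}.$$
\end{theorem}

This disproves Conjectures \ref{conj:tour} and \ref{conj:magic}. It also disproves Conjecture \ref{conj:elec} for every large committee size.

\begin{corollary}\label{cor:elec}
There is a constant $c>0$ such that, for every sufficiently large $k$, there is an election with the following property. For every committee of size at most $k$, some other candidate is ranked above all its members by at least a $\frac{2+c}{k}$-fraction of the voters.
\end{corollary}

The constant $c$ given by our proof is extremely small. The proof needs $k$ to be large, so it says nothing about Condorcet winning sets, which correspond to $\alpha=\frac12$. Conjecture \ref{conj:tour} alone has a much simpler counterexample, with $\chif(T)<4$, which we give in Section \ref{sec:join}.

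\paragraph{Overview of the Proof.}
We start from a blow-up of a Paley tournament with more than $k$ parts. Given $k$ vertices, a vertex $y$ in a typical part beats about half of them. To make it beat the others, which we call its {\em rivals}, we reverse arcs. Section \ref{sec:tournament} explains how to do this for all $k$-sets in one finite tournament, while keeping the rival relation free of short directed cycles.

We then sample a transitive set from the top down, one part at a time (Section \ref{sec:process}). A vertex is discarded when one of its rivals is chosen, and its weight is increased when this does not happen. The danger is that the rivals of $y$ gain weight precisely when $y$ survives. This is caused by pairs of rivals $x,z$ of $y$ such that $z$ is also a rival of $x$. Such pairs agree both with some linear order and with the Paley tournament, so they make up at most about half of all pairs. This yields the ratio $2$ in the limit (Section \ref{sec:two}).

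To go further, we change the first two steps (Section \ref{sec:beyond}). If noticeably fewer than half of the pairs are of this kind, we gain at once. Otherwise, a rival $x$ of $y$ can identify other rivals of $y$ that lie below it, because they are rivals of many of its own rivals. We make $x$ more likely to be chosen when one of these vertices is chosen. Such samples are lost to $y$ anyway, so the same probability for $x$ now costs $y$ less.

\paragraph{Related Work.}
The digraphs that keep the rival relation free of short cycles are due to Anbalagan et al.\ \cite{AHLNVW}, and rest on a theorem of Haight. The rule of setting a weight to zero when a neighbor is chosen, and raising it by an exponential factor otherwise, is adapted from work of Martinsson \cite{Mar} and Martinsson and Steiner \cite{MS} on triangle-free graphs. Here triangles are unavoidable, and we control their effect with a potential that has the form of the weighted Caro--Wei bound. Using all possible local views as the vertices of a finite graph is an idea familiar from Linial's neighborhood graphs \cite{Lin}.

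\section{Joins of Tournaments}\label{sec:join}

Colinot and Newman combine two digraphs by placing all digons between them. In a tournament, these digons can be simulated by random arcs, as in the classical argument of Erd\H{o}s \cite{Erd}.

\begin{lemma}\label{lem:join}
For any tournaments $T_1$ and $T_2$, there is a tournament $T$ with $\chif(T)\le\chif(T_1)+\chif(T_2)$ and $\outdom(T)\ge\outdom(T_1)+\outdom(T_2)$.
\end{lemma}

\begin{proof}
Replace each vertex of $T_1$ and of $T_2$ by a transitive tournament on $m$ copies of it. This does not increase the fractional dichromatic numbers. Orient the arcs between the two sides independently and uniformly at random. Covering the sides separately gives the bound on $\chif(T)$.

Let $X$ have size $g=\outdom(T_1)+\outdom(T_2)-1$. For some $i$, the set $X$ contains copies of fewer than $\outdom(T_i)$ vertices of $T_i$. These vertices have a common in-neighbor $v$ in $T_i$. Each copy of $v$ independently beats all of $X$ with probability at least $2^{-g}$. So $X$ is dominating with probability at most $(1-2^{-g})^m$. There are only polynomially many sets $X$ as a function of $m$, so for large $m$ some orientation has no dominating set of size $g$.
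\end{proof}

The cyclic triangle has $\outdom=2$ and $\chif=\frac32$. The Paley tournament on seven vertices has $\outdom=3$, and the translates of a transitive triple show that it has $\chif\le\frac73$. By Lemma \ref{lem:join}, some tournament has $\outdom(T)\ge5$ and $\chif(T)\le\frac{23}{6}$, contrary to Conjecture \ref{conj:tour}. A join never guarantees a better ratio than those of its parts, so Theorem \ref{thm:main} needs a different construction.

\section{The Tournament}\label{sec:tournament}

From now on $k$ is large, and $o(1)$ refers to $k\to\infty$.

\subsection{Colors and Labels}

Fix a prime $n\equiv3\pmod4$ with $2k\le n\le4k$. Let $Q$ be the Paley tournament on $\mathbb{Z}_n$, in which $\sigma\to\tau$ if $\tau-\sigma$ is a nonzero square. We call its vertices {\em colors}. Let $S_{\sigma\tau}$ be $1$ if $\sigma\to\tau$, $-1$ if $\tau\to\sigma$, and $0$ if $\sigma=\tau$. We use two standard facts (see \cite{GS} and \cite[Chapter 9]{AS}). The first follows from Weil's bound, and the second from $S^{\mathsf T}S=nI-J$.

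\begin{itemize}
\item[(Q1)] For fixed $j$, and any $j$ distinct colors, the number of colors whose arcs to them have prescribed directions is $2^{-j}n+O(\sqrt n)$.
\item[(Q2)] Every real function $f$ on the colors satisfies $\sum_\sigma\big(\sum_\tau f(\tau)S_{\tau\sigma}\big)^2\le n\sum_\tau f(\tau)^2$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 4.4]{AHLNVW}}]\label{thm:girth}
For every $k$, there is a finite digraph with no directed cycle of length at most $k$ in which every set of at most $k$ vertices has a common in-neighbor.
\end{theorem}

Fix such a digraph $\Gamma$. We call its vertices {\em labels}.

\subsection{Records}

\begin{definition}
A {\em record} is a finite ordered rooted tree in which each node has a color, a label and at most $k$ children. We require that the color of a child beats the color of its parent in $Q$, and that the label of a parent beats the label of its child in $\Gamma$.
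\end{definition}

The color $\sigma(x)$ and the label of a record $x$ are those of its root. The {\em rivals} of $x$ are the records rooted at the children of its root. The {\em truncation} $x|_j$ is obtained by deleting all nodes at depth greater than $j$. There are finitely many records of any given height.

The rest of the paper is mainly devoted to the following theorem.

\begin{theorem}\label{thm:sample}
There are constants $c>0$ and $N$ such that, for all sufficiently large $k$, there is a random set $I$ of records with the following properties.
\begin{itemize}
\item[(a)] A record $x$ belongs to $I$ if and only if $x|_{N-1}$ does.
\item[(b)] The colors of the records in $I$ induce a transitive subtournament of $Q$, and no record in $I$ has a rival in $I$.
\item[(c)] For every set $X$ of at most $k$ records, there is a record $y$ of height at most $N$ with $\Pr[y\in I]\ge(2+c)/k$ such that, for each $x\in X$, either $\sigma(y)\to\sigma(x)$ or $x|_{N-1}$ is a rival of $y$.
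\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V(T)$ consist of the records $y$ of height at most $N$ with $\Pr[y\in I]\ge(2+c)/k$. Orient the arcs inside each color class transitively. If $\sigma(x)\to\sigma(y)$, put $x\to y$, unless $x|_{N-1}$ is a rival of $y$, in which case put $y\to x$.

By (c), every set of at most $k$ vertices has a common in-neighbor, so $\outdom(T)>k$. By (a) and (b), no reversed arc has both ends in $I$. Hence $I\cap V(T)$ is transitive, and $\chif(T)\le k/(2+c)$.
\end{proof}

\section{Sampling a Transitive Set}\label{sec:process}

We build $I$ in a bounded number of steps, each of which uses a single color. A record may have many rivals of one color, and then even a short step is risky for it. Giving the steps random lengths makes this negligible.

\begin{lemma}\label{lem:length}
For every $0<\eta\le\frac12$, there is a random variable $\delta$, taking finitely many values in $(0,\frac\eta4e^{-1/\eta}]$, such that
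$$\Ex\big[\min\{1,(\delta m-\eta)_+\}\big]\le\eta\, m\,\Ex[\delta]\qquad\text{for all }m\ge0.$$
\end{lemma}

Here $t_+=\max\{t,0\}$. The proof is in Appendix \ref{sec:app}. For each $\eta$ we fix such a variable and call it an {\em $\eta$-length}.

\subsection{The Process}

Let $\eps\le\frac1{100}$ be a small constant, which is fixed at the end of Section \ref{sec:beyond}. Step $i$ has an accuracy $\eps_i$, and $s_i$ denotes the mean of an $\eps_i$-length. We choose the parameters in the following order:
$$\eps_2=\eps,\quad b=s_2,\qquad\eps_1=\eps b,\quad a=s_1,\qquad\eps_i=\theta:=\eps ab,\quad s=s_i\quad(i\ge3).$$
Note that $a\le\eps_1\le\eps$ and $b\le\eps$. Set
$$L=2+\lceil2/(\theta^2s)\rceil,\qquad R=10^5,\qquad N=R+L.$$
None of these numbers depends on $k$.

The process first chooses $r\in\{0,\dots,R-1\}$ uniformly at random, and gives each record $x$ the weight $\lambda_0(x)=1$. Step $i$, for $1\le i\le L$, uses a set $U_i$ of colors, a depth $r_i$ and nonnegative {\em intensities} $\mu_i(x)$, all specified below. It runs as follows.

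\begin{enumerate}
\item Choose a uniformly random color $\tau_i\in U_i$ and an independent $\eps_i$-length $\delta_i$.
\item For each record $z$ of color $\tau_i$ and height at most $r_i$, toss an independent coin. The coin has {\em rate} $h=\delta_i\mu_i(z)n/k$, and it {\em fires} with probability $1-e^{-h}$. Any record $x$ of color $\tau_i$ uses the coin of $x|_{r_i}$, and fires if this coin does. Records of other colors do not fire. A record is {\em hit} if one of its rivals fires.
\item Let $H_i(x)$ be the total rate of the distinct coins used by rivals of $x$. Put
$$M_i(x)=\one[\tau_i\to\sigma(x)]\cdot\one[x\text{ is not hit}]\cdot e^{\min\{H_i(x),\eps_i\}},\qquad\lambda_i(x)=\lambda_{i-1}(x)M_i(x).$$
\end{enumerate}

The sets, depths and intensities are these.
$$\begin{array}{c|c|c|c}
 & U_i & r_i & \mu_i(x)\\ \hline
i=1 & \text{all colors} & r & 1\\
i=2 & N^-(\tau_1) & r+2 & \rho(x)+2a-\pi(x)\\
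i\ge3 & N^+(\tau_1)\cap\dots\cap N^+(\tau_{i-1}) & r+i & \lambda_{i-1}(x)
\end{array}$$
Here $\rho(x)$ is $1/k$ times the number of rivals of $x$, with multiplicity, that are hit in Step 1, and
$$\pi(x)=2\,\Ex\big[\rho(x)\one[\sigma(x)\to\tau_1]\;\big|\;r\big].$$
A given record fires in Step 1 with probability at most $a/k$. Hence $\Ex[\rho(x)\mid r]\le a$ and $\pi(x)\le2a$. It follows that $\rho(x)\le\mu_2(x)\le2$ and that, for every record $x$,
\begin{equation}\label{eq:mean}
\Ex\big[\mu_2(x)\one[\sigma(x)\to\tau_1]\;\big|\;r\big]=a+o(1).
\end{equation}

The set $I$ consists of all records that fire in some step, except those that fire in Step 1 and are hit in Step 2.

\begin{lemma}\label{lem:ab}
The set $I$ has properties (a) and (b) of Theorem \ref{thm:sample}.
\end{lemma}

\begin{proof}
The value $M_i(x)$ depends on $x$ only through $x|_{r_i+1}$, and $\mu_2(x)$ only through $x|_{r+2}$. So $\mu_i(x)=\mu_i(x|_{r_i})$ for every $i$. Membership in $I$ depends only on $x|_{r+L}$, which gives (a).

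The sequence $\tau_2,\tau_1,\tau_3,\dots,\tau_L$ is a transitive order in $Q$. Suppose that $y$ and a rival $x$ of $y$ both fire. Then $\sigma(x)$ precedes $\sigma(y)$ in this sequence, so $y$ does not fire in Step 2. If $\sigma(y)=\tau_i$ with $i\ge3$, then $y$ was hit before Step $i$ and its coin has rate zero, which is impossible. So $y$ fires in Step 1 and is hit in Step 2, and thus $y\notin I$.
\end{proof}

By (Q1), $|U_i|=(2^{1-i}+o(1))n$. If $\mu_i(y)\le e^{1/\eps_i}$, then the coin of $y$ has rate at most $\eps_i$. So, conditionally on everything before Step $i$,
\begin{equation}\label{eq:fire}
k\Pr[y\text{ fires in Step }i]\ge(1-\eps_i)2^{i-1}s_i\mu_i(y)-o(1)\quad\text{if $\sigma(y)\in U_i$ and $\mu_i(y)\le e^{1/\eps_i}$.}
\end{equation}
All weights and intensities are at most $e^L$. For this reason, the $o(1)$ terms here and below are uniform over all records, sets $X$ and histories of the process.

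\subsection{Choosing the Common In-Neighbor}

Fix a set $X$ of at most $k$ records. A color is {\em heavy} if more than $n^{1/4}$ members of $X$ have it, and {\em light} otherwise. There are $o(n)$ heavy colors.

\begin{lemma}\label{lem:color}
There is a color $\sigma$ with the following properties.
\begin{itemize}
\item[(C1)] No member of $X$ has color $\sigma$.
\item[(C2)] At most $k/2+o(k)$ members of $X$ have a light color that beats $\sigma$.
\item[(C3)] In total, the members of $X$ have at most $10k^3/n$ nodes of color $\sigma$ at depth $2$.
\item[(C4)] For every $r<R$, we have $\sum_{x\in X}\big|\,\Ex\big[\mu_2(x)\one[\sigma(x)\to\tau_1\to\sigma]\mid r\big]-a/2\,\big|=o(k)$.
\end{itemize}
\end{lemma}

\begin{proof}
At least $n/2$ colors satisfy (C1). We show that each other condition excludes at most $n/10$ colors. For (C3) this is Markov's inequality.

For (C2), let $f(\tau)$ be the number of members of color $\tau$ if $\tau$ is light, and $0$ otherwise. Then $\sum_\tau f(\tau)^2\le kn^{1/4}$. By (Q2), all but at most $n/10$ colors $\sigma$ satisfy $|\sum_\tau f(\tau)S_{\tau\sigma}|\le(10kn^{1/4})^{1/2}=o(k)$, which gives (C2).

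For (C4), let $f_{x,r}(\tau)=\one[\sigma(x)\to\tau]\cdot\Ex[\mu_2(x)\mid r,\tau_1=\tau]\in[0,2]$, and let $e_{x,r}(\sigma)=\frac1n\sum_\tau f_{x,r}(\tau)S_{\tau\sigma}$. By \eqref{eq:mean}, the expectation in (C4) equals $a/2+e_{x,r}(\sigma)/2+o(1)$. By (Q2), $\sum_\sigma e_{x,r}(\sigma)^2\le4$. So all but at most $n/10$ colors satisfy $\sum_{x,r}e_{x,r}(\sigma)^2\le40Rk/n$, and (C4) follows by Cauchy--Schwarz.
\end{proof}

Let $y$ be the following record. Its color is $\sigma$, its label is a common in-neighbor in $\Gamma$ of the labels of the members of $X$, and its rivals are the records $x|_{N-1}$ for $x\in X$ with $\sigma(x)\to\sigma$. By (C1), to prove Theorem \ref{thm:sample} it remains to show that $k\Pr[y\in I]\ge2+c$. We write
$$k\Pr[y\in I]=\sum_{i=1}^Lg_i,\qquad\text{where }g_i=k\Pr[y\in I\text{ and }\sigma(y)=\tau_i].$$

Let $P$ be the set of members of $X$ whose color is light and beats $\sigma(y)$. Each $x\in P$ always uses the same coin as the rival $x|_{N-1}$ of $y$. Since $\Gamma$ has no directed cycle of length at most $k$, there is a linear order $\prec$ on $P$ such that $z\prec x$ whenever the label of $x$ beats the label of $z$. Define
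$$F=\{(x,z)\in P^2: z\prec x\text{ and }\sigma(z)\to\sigma(x)\}.$$
The definition of a record gives the following fact.
\begin{equation}\label{eq:inF}
\text{If $x,z\in P$ and $z$ has the same color and label as a rival of $x$, then $(x,z)\in F$.}
\end{equation}

The order $\prec$ is almost independent of the arcs of $Q$. This follows from a standard counting argument, which we include in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:count}
Fix $j$, and prescribe a direction for $t$ of the unordered pairs in $\{1,\dots,j\}$. Let $f:P\to[0,1]$. Consider the sum of $f(x_1)\cdots f(x_j)$ over all $x_1\prec\dots\prec x_j$ in $P$. The tuples whose colors have the prescribed directions in $Q$ contribute a $2^{-t}$-fraction of this sum, up to an additive error $o(k^j)$.
\end{lemma}

In particular, for every $\nu:P\to[0,C/k]$, where $C$ is independent of $k$,
\begin{equation}\label{eq:half}
\sum_{(x,z)\in F}\nu(x)\nu(z)=\tfrac14\nu(P)^2+o(1),\qquad\text{where }\nu(P)=\sum_{x\in P}\nu(x).
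\end{equation}

\subsection{The Effect of One Step}

For $z\in P$, put $\nu_i(z)=2^{i-1}\mu_i(z)\one[\sigma(z)\in U_i]/k$. Given the past, $z$ fires in Step $i$ with probability at most $(1+o(1))s_i\nu_i(z)$. For $x\in P$, a coin is {\em shared by $x$} if it is used both by a member of $P$ and by a rival of $x$.

\begin{lemma}\label{lem:step}
Condition on $r$ and on the steps before Step $i$, and suppose that $\lambda_{i-1}(y)>0$. Then the following hold up to additive $o(1)$ terms, where $0\ln0=0$.
\begin{itemize}
\item[(i)] $2\,\Ex[M_i(y)]\ge1-2\eps_is_i\nu_i(P)$.
\item[(ii)] $2\,\Ex[M_i(y)\ln M_i(y)]\le2s_i\nu_i(P)$.
\item[(iii)] Let $x\in P$ have $\lambda_{i-1}(x)>0$, and let $p(x)$ be the probability that a coin shared by $x$ fires in Step $i$. Then
$$4\,\Ex[M_i(y)M_i(x)]\le1+4e^{\eps_i}p(x)\qquad\text{and}\qquad p(x)\le s_i\sum_{z:(x,z)\in F}\nu_i(z).$$
\end{itemize}
\end{lemma}

\begin{proof}
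We drop the index $i$, except in $\eps_i$. The colors $\sigma(y)$, $\sigma(x)$ and $\tau_1,\dots,\tau_{i-1}$ are distinct. By (Q1), the new color $\tau$ beats $\sigma(y)$ with probability $\frac12+o(1)$, and it beats both $\sigma(y)$ and $\sigma(x)$ with probability $\frac14+o(1)$. It is heavy with probability $o(1)$, and we may ignore this case because $M\le e$.

If $\tau$ is light, then $H(y)\le\delta m_\tau$, where $m_\tau=\frac nk\sum_{z\in P:\sigma(z)=\tau}\mu(z)$. We have $\Ex[m_\tau]=\nu(P)+o(1)$. Given $\tau$ and $\delta$, the probability that $y$ is not hit is $e^{-H(y)}$. Therefore
$$\Ex[M(y)\mid\tau,\delta]=\one[\tau\to\sigma(y)]\,e^{-(H(y)-\eps_i)_+}\ge\one[\tau\to\sigma(y)]-\min\{1,(\delta m_\tau-\eps_i)_+\}.$$
Now Lemma \ref{lem:length} gives (i). Also $\Ex[M(y)\ln M(y)\mid\tau,\delta]\le H(y)\le\delta m_\tau$, which gives (ii).

For (iii), suppose that $\tau$ is light and beats both colors, and let $B$ be the total rate of the coins shared by $x$. Neither $x$ nor $y$ is hit with probability $e^{B-H(x)-H(y)}$. Since $B\le H(y)$,
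$$\Ex[M(y)M(x)\mid\tau,\delta]\le e^{B-(H(y)-\eps_i)_+}\le e^{\min\{B,\eps_i\}}\le1+e^{\eps_i}(1-e^{-B}).$$
Averaging gives the first inequality. The second is a union bound, using \eqref{eq:inF}.
\end{proof}

\section{Reaching the Ratio Two}\label{sec:two}

We measure the threat to $y$ after Step $i$ by
$$d_i=\frac{2^i}{k}\sum_{x\in P}\lambda_i(x).$$
Thus $d_0=|P|/k\le\frac12+o(1)$ by (C2), and $\nu_i(P)=d_{i-1}$ for $i\ge3$. Roughly speaking, \eqref{eq:half} implies that, while $y$ survives, $d$ grows on average at rate at most $d^2$. It therefore needs time $1/d$ to blow up, and $1/d_0$ is about $2$ or more. The next lemma makes this precise. Put $Y=4\lambda_2(y)$.

\begin{lemma}\label{lem:later}
We have $\displaystyle\sum_{i=3}^Lg_i\ge(1-13\theta)\,\Ex\Big[\frac{Y}{d_2+\theta}\Big]-o(1)$.
\end{lemma}

\begin{proof}
All weights and multipliers lie in $\{0\}\cup[1,\infty)$. Let $\psi(0)=0$ and $\psi(t)=t(1-\theta\ln t)_+$ for $t\ge1$. Define
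$$W_i=2^i\psi(\lambda_i(y)),\qquad V_i=2^i\lambda_i(y)\one[W_i>0],\qquad\Phi_i=\frac{W_i}{d_i+\theta}.$$
Then $W_i\le V_i$. If $W_{i-1}>0$, then $1\le\lambda_{i-1}(y)\le e^{1/\theta}$. So \eqref{eq:fire} gives
\begin{equation}\label{eq:gain}
g_i\ge(1-\theta)s\,\Ex[V_{i-1}]-o(1)\qquad(i\ge3).
\end{equation}

\begin{claim}\label{clm:pot}
For $i\ge3$, we have $\Ex[\Phi_{i-1}]-\Ex[\Phi_i]\le(1+11\theta)g_i+o(1)$.
\end{claim}

\begin{proof}
Condition on everything before Step $i$. Write $W,V,d,\lambda$ for $W_{i-1},V_{i-1},d_{i-1},\lambda_{i-1}(y)$, and $M$ for $M_i(y)$. Suppose that $W>0$. Then
$$M\psi(\lambda)-\theta\lambda M\ln M\le\psi(\lambda M)\le M\psi(\lambda).$$
The lower bound, with parts (i) and (ii) of Lemma \ref{lem:step}, gives
$$\Ex[W_i]\ge W-4\theta sdV-o(1).$$
The upper bound, with part (iii) and \eqref{eq:half}, gives
$$\Ex[W_id_i]\le W\sum_{x\in P}\nu_i(x)\cdot4\,\Ex[M_i(y)M_i(x)]\le W(d+e^\theta sd^2)+o(1).$$
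By convexity, $\frac1{d_i+\theta}\ge\frac{2d+\theta-d_i}{(d+\theta)^2}$. Hence, up to $o(1)$,
$$\Ex[\Phi_i]\ge\frac{(2d+\theta)(W-4\theta sdV)-W(d+e^\theta sd^2)}{(d+\theta)^2}\ge\Phi_{i-1}-(8\theta+e^\theta)sV.$$
The resulting inequality is trivial when $W=0$. Now take expectations, and use \eqref{eq:gain} and $\theta\le\frac1{100}$.
\end{proof}

Let $G=\sum_{i\ge3}g_i$, and choose $j\ge3$ with $g_j\le G/(L-2)$. We have $\Phi_{j-1}\le V_{j-1}/\theta$, so \eqref{eq:gain} and the choice of $L$ give $\Ex[\Phi_{j-1}]\le\theta G+o(1)$. Summing Claim \ref{clm:pot} over $3\le i<j$, we get $\Ex[\Phi_2]\le(1+12\theta)G+o(1)$. Finally, $\lambda_2(y)\le e$, so $W_2\ge(1-\theta)Y$. The lemma follows.
\end{proof}

\section{Exceeding the Ratio Two}\label{sec:beyond}

We now show that the first two steps produce a surplus. In this section, the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $\eps$.

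\begin{lemma}\label{lem:first}
We have $g_1+g_2+4\,\Ex[Y]-4\,\Ex[Yd_2]\ge2+\frac{ab}{120}-O(\eps ab)-o(1)$.
\end{lemma}

\begin{proof}
We condition on $r$ until the last paragraph. Recall that $\eps_1a=\eps_2ab=\eps ab$.

\begin{claim}\label{clm:easy}
We have $g_1+g_2\ge a+2ab-O(\eps ab)-o(1)$ and $\Ex[Y]\ge1-O(\eps ab)-o(1)$.
\end{claim}

\begin{proof}
By \eqref{eq:fire} and \eqref{eq:mean}, $g_2\ge(1-\eps)2ab-o(1)$.

For $g_1$, condition on $\tau_1=\sigma(y)$, on $\delta_1$, and on the event that $y$ fires. A node at depth $3$ in $y$ has a different label from $y$, since $\Gamma$ has no closed walk of length $3$. So the record rooted there fires with conditional probability at most $\delta_1n/k$, and only if its color is $\sigma(y)$. By (C3), the sum of $\rho(x)$ over the rivals $x$ of $y$ has conditional expectation at most $10k\delta_1$. Since $|U_2|\ge n/3$, the conditional probability that $y$ is hit in Step 2 is at most $3b(10\delta_1+2a)\le\eps_1$. With \eqref{eq:fire}, this gives $g_1\ge(1-\eps_1)^2a-o(1)$.

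Finally, $Y=2M_1(y)\cdot2M_2(y)$. We have $\nu_1(P)\le1$, and $\Ex[\nu_2(P)]\le2a+o(1)$ by \eqref{eq:mean}. Applying Lemma \ref{lem:step}(i) to Step 2 and then to Step 1 gives $\Ex[Y]\ge1-2\eps_1a-O(\eps_2ab)-o(1)$.
\end{proof}

It remains to bound $\Ex[Yd_2]$. For $u\in P$ and a color $\tau$, let $p(u,\tau)$ be the probability that $\tau_1=\tau$ and that a coin shared by $u$ fires in Step 1. Put
$$\bar p(u,\tau)=\frac ak\,\big|\{z:(u,z)\in F,\ \sigma(z)=\tau\}\big|,\qquad\Delta_r=\frac1{ak}\sum_{u,\tau}\big(\bar p(u,\tau)-p(u,\tau)\big).$$
This involves only Step 1, and it defines a number $\Delta_r$ for every integer $r\ge0$. It measures how far $P$ is from the worst case allowed by \eqref{eq:inF}.

Let $E_r$ be the set of pairs $(u,z)\in P^2$ such that $z|_r=z'|_r$ for some rival $z'$ of $u$, and $z$ is the $\prec$-first member of $P$ with this truncation. By \eqref{eq:inF}, $E_r\subseteq F$. The coins shared by $u$ correspond to pairs $(u,z)\in E_r$, so $p(u,\tau)\le\frac ak|\{z:(u,z)\in E_r,\ \sigma(z)=\tau\}|$. Therefore
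\begin{equation}\label{eq:def}
p(u,\tau)\le\bar p(u,\tau)\qquad\text{and}\qquad|F\setminus E_r|/k^2\le\Delta_r\le1.
\end{equation}

We have $Yd_2=\frac1k\sum_{w\in P}4M_1(y)M_1(w)\cdot4M_2(y)M_2(w)$. Applying Lemma \ref{lem:step}(iii) to Step 2, we get
\begin{equation}\label{eq:split}
\Ex[Yd_2]\le\frac1k\sum_{w\in P}4\,\Ex[M_1(y)M_1(w)]+e^{3\eps}\,\frac{32b}{k^2}\sum_{(w,x)\in F}\Ex\big[\mu_2(x)\one[A_{wx}]\one[y\text{ is not hit}]\big]+o(1).
\end{equation}
Here and below, ``hit'' refers to Step 1, and $A_{wx}$ is the event that $\sigma(x)$ beats $\tau_1$ and $\tau_1$ beats both $\sigma(y)$ and $\sigma(w)$.

By \eqref{eq:half}, $|F|/k^2=d_0^2/4+o(1)$. So Lemma \ref{lem:step}(iii), applied to Step 1, bounds the first term of \eqref{eq:split} by
\begin{equation}\label{eq:stepone}
d_0+4e^{\eps_1}a\big(|F|/k^2-\Delta_r\big)+o(1)\le d_0+ad_0^2-4a\Delta_r+O(\eps ab)+o(1).
\end{equation}
For the second term, we first ignore whether $y$ is hit.

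\begin{claim}\label{clm:total}
We have $\displaystyle\frac1{k^2}\sum_{(w,x)\in F}\Ex\big[\mu_2(x)\one[A_{wx}]\big]=\frac{ad_0^2}{16}+o(1)$.
\end{claim}

\begin{proof}
For $x\in P$, let $f_x(\tau)=\one[\sigma(x)\to\tau\to\sigma(y)]\cdot\Ex[\mu_2(x)\mid\tau_1=\tau]\in[0,2]$, and let $e_x(\sigma')=\frac1n\sum_\tau f_x(\tau)S_{\tau\sigma'}$. Then
$$\Ex\big[\mu_2(x)\one[A_{wx}]\big]=\frac1{2n}\sum_\tau f_x(\tau)+\frac12e_x(\sigma(w))+o(1).$$
By (C4), the first summand differs from $a/4$ by $o(k)$ in total over all $x$. By (Q2), and since the colors in $P$ are light, $\sum_{w\in P}e_x(\sigma(w))^2\le4n^{1/4}$. Hence $\sum_{w\in P}|e_x(\sigma(w))|=o(k)$ for each $x$. The sum in the claim is therefore $a|F|/4+o(k^2)$.
\end{proof}

The next claim is the source of the surplus. It says that, unless $\Delta_r$ or $\Delta_{r+1}$ is large, a constant fraction of this total is spent when $y$ has already been hit.

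\begin{claim}\label{clm:wasted}
We have $\displaystyle\frac1{k^2}\sum_{(w,x)\in F}\Ex\big[\mu_2(x)\one[A_{wx}]\one[y\text{ is hit}]\big]\ge a\Big(\frac{d_0^4}{768}-\Delta_r-\Delta_{r+1}\Big)-o(1)$.
\end{claim}

\begin{proof}
If $(x,u)\in E_{r+1}$, then $x$ has a rival $u'$ with $u'|_{r+1}=u|_{r+1}$, and different choices of $u$ give different rivals $u'$. The rivals of $u$ and of $u'$ use the same coins in Step 1. So if a coin shared by $u$ fires, then $u'$ is hit, $y$ is hit, and $\tau_1\to\sigma(y)$. Since $\mu_2(x)\ge\rho(x)$, the left side of the claim is at least
\begin{equation}\label{eq:quad}
\frac1{k^3}\sum_{(w,x)\in F}\ \sum_{u:(x,u)\in E_{r+1}}\ \sum_{\tau:\,\sigma(x)\to\tau\to\sigma(w)}p(u,\tau).
\end{equation}
Replacing $p$ by $\bar p$ increases \eqref{eq:quad} by at most $a\Delta_r$, because there are at most $k^2$ pairs $(w,x)$. Next we replace $E_{r+1}$ by $F$. Since $\sum_\tau\bar p(u,\tau)\le a$, this adds at most $a|F\setminus E_{r+1}|/k^2$, which is at most $a\Delta_{r+1}$ by \eqref{eq:def}.

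After these replacements, we are left with $a/k^4$ times the number of quadruples $z\prec u\prec x\prec w$ in $P$ such that
$$\sigma(z)\to\sigma(u)\to\sigma(x)\to\sigma(z),\qquad\sigma(x)\to\sigma(w),\qquad\sigma(z)\to\sigma(w).$$
These are conditions on five different pairs. By Lemma \ref{lem:count}, there are $2^{-5}\binom{|P|}{4}+o(k^4)=(d_0^4/768+o(1))k^4$ such quadruples.
\end{proof}

The double sum in \eqref{eq:split} is the difference of the sums in Claims \ref{clm:total} and \ref{clm:wasted}. It lies between $0$ and $(a+o(1))k^2$, so dropping the factor $e^{3\eps}$ costs $O(\eps ab)+o(1)$. Together with \eqref{eq:stepone}, we obtain
$$\Ex[Yd_2]\le d_0+(a+2ab)d_0^2-\frac{ab}{24}d_0^4-4a\Delta_r+32ab(\Delta_r+\Delta_{r+1})+O(\eps ab)+o(1).$$

Now we average over $r\in\{0,\dots,R-1\}$. The averages of $\Delta_r$ and $\Delta_{r+1}$ differ by at most $1/R$, and $64b\le4$. So the terms involving $\Delta$ contribute at most $32ab/R$. The polynomial in $d_0$ is increasing on $[0,1]$, and $d_0\le\frac12+o(1)$. Hence
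$$4\,\Ex[Yd_2]\le2+a+2ab-\Big(\frac1{96}-\frac{128}{R}\Big)ab+O(\eps ab)+o(1).$$
Since $\frac1{96}-\frac{128}{R}>\frac1{120}$, the lemma follows from Claim \ref{clm:easy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Properties (a) and (b) are Lemma \ref{lem:ab}. For (c), use $1/t\ge4-4t$ with $t=d_2+\theta$ in Lemma \ref{lem:later}. Since $0\le Y\le4e$ and $\theta=\eps ab$, this gives
$$\sum_{i=3}^Lg_i\ge4\,\Ex[Y]-4\,\Ex[Yd_2]-O(\eps ab)-o(1).$$
Adding $g_1+g_2$ and applying Lemma \ref{lem:first}, we get
$$k\Pr[y\in I]\ge2+\frac{ab}{120}-O(\eps ab)-o(1).$$
Fix $\eps$ so small that the term $O(\eps ab)$ is at most $ab/240$. Then (c) holds with $c=ab/250$ for all sufficiently large $k$.
\end{proof}

\section{Consequences for Elections}\label{sec:elections}

We pass from tournaments to elections with the weighted-prefix construction of \cite{CN}.

\begin{proof}[Proof of Corollary \ref{cor:elec}]
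Let $T$ be given by Theorem \ref{thm:main}, and let its vertices be the candidates. The linear program for $\chif(T)$ has a rational optimal solution. So there is a finite list of transitive sets such that each vertex lies in at least a $\frac{2+c}k$-fraction of them. For each set in the list, create a voter who ranks this set first, in its transitive order.

A committee $X$ of size at most $k$ has a common in-neighbor $y$ in $T$. Every voter whose set contains $y$ ranks $y$ above all members of $X$.
\end{proof}

Let $\kappa$ be the supremum of $\outdom(T)/\chif(T)$ over all tournaments, and let $\kappa^\star$ be the supremum of $\magic(D)/\chif(D)$ over all digraphs. Theorem \ref{thm:CN} is also proved in \cite{CN} for magic domination, so we now know that
$$2<\kappa\le\kappa^\star\le4.9109.$$
By Lemma \ref{lem:join}, the value $\kappa$ is approached by tournaments with arbitrarily large domination number. We have not determined it. For small domination numbers, tournaments are known to behave better than digraphs \cite{CN}, but this difference may disappear in the limit.

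\begin{question}
Is $\kappa=\kappa^\star$?
\end{question}

\section{Statement of AI Usage}

The proofs and the text of this paper were produced by an AI model. No part of the argument relies on computation.

\appendix

\section{Missing Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Let $J=\lceil3/\eta\rceil$. For $1\le j\le J$, let $\delta$ take the value $\frac14e^{-1/\eta}\eta^j$ with probability proportional to $\eta^{-j}$. Each value then contributes equally to $\Ex[\delta]$. Given $m>0$, let $t_j$ be $m$ times the $j$th value. Then
$$\frac{\Ex[\min\{1,(\delta m-\eta)_+\}]}{m\,\Ex[\delta]}=\frac1J\sum_{j=1}^J\frac{\min\{1,(t_j-\eta)_+\}}{t_j}.$$
The numbers $t_j$ form a geometric progression with ratio $\eta$. Terms with $t_j\le\eta$ vanish. At most one $t_j$ lies in $(\eta,1]$, and its term is at most $1$. The terms with $t_j>1$ sum to at most $1/(1-\eta)\le2$. So the right side is at most $3/J\le\eta$.
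\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $f_1,f_2:P\to[0,1]$. Summing either function over each color class gives a function on the colors of squared norm at most $kn^{1/4}$. By (Q2) and Cauchy--Schwarz,
$$\Big|\sum_{z,x\in P}f_1(z)f_2(x)S_{\sigma(z)\sigma(x)}\Big|\le\sqrt n\cdot kn^{1/4}=O(k^{7/4}).$$
Split $P$ into $O(k^{1/8})$ intervals of $\prec$, each of size at most $k^{7/8}$. Apply this bound with $x$ in one interval and $z$ in the union of the earlier ones. There are $O(k^{15/8})$ pairs inside intervals, so
\begin{equation}\label{eq:ordered}
\Big|\sum_{z\prec x}f_1(z)f_2(x)S_{\sigma(z)\sigma(x)}\Big|=O(k^{15/8}).
\end{equation}
We have $\one[\sigma(z)\to\sigma(x)]=\frac12+\frac12S_{\sigma(z)\sigma(x)}$, except for the at most $kn^{1/4}$ pairs with equal colors.

Now write the restricted sum with one indicator for each prescribed pair, and replace these indicators by $\frac12$, one at a time. At each replacement, fix the $j-2$ entries outside the current pair $z\prec x$. The remaining factors and order constraints have the form $f_1(z)f_2(x)\one[z\prec x]$. So by \eqref{eq:ordered}, each replacement changes the sum by $o(k^j)$.
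\end{proof}

\end{document}
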